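# A Frobenius-Norm Regret Bound for Online Support Vector Regression with Truncated ε-Insensitive Pinball Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Truncated losses protect online support vector regression from outliers, but they make the regularized instantaneous risk non-convex. Shan et al. stated an $O(\sqrt T)$ regret bound for this risk under a hypothesis on the iterates. For every bounded kernel and every Lipschitz loss, we prove that some randomized learner has expected regret bounded by a dyadic sum of the quantities $1+\|K_t\|_F/\sqrt t$, where $K_t$ is the Gram matrix of the first $t$ inputs. The bound holds on every stream and at every horizon. It is always $O(\sqrt T)$, and it is $O(\log T+\rho\sqrt T)$ when $\|K_t\|_F=O(\sqrt t+\rho t)$. For the truncated pinball loss and the linear kernel on $\ell_2$, the latter rate is minimax optimal for every $\rho\in[0,1]$. This learner is obtained non-constructively. We also give an explicit algorithm with regret $O(\sqrt T)$, which needs one global minimization per round, and show that the earlier bound for gradient descent fails as stated.

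**Keywords:** regression; data stream; non-convex loss function; minimax regret; Gram matrix

**MSC:** 68Q32; 68W27

## 1. Introduction

Online support vector regression (SVR) processes samples $(\mathbf X_t,y_t)$ one at a time. Before each sample, the learner selects a function $f$ in a reproducing kernel Hilbert space $\mathcal H$. It then incurs the instantaneous risk

$$R_{inst}[f,\mathbf X_t,y_t]=\tfrac12\|f\|_{\mathcal H}^2+C\,L(f(\mathbf X_t)-y_t).\tag{1}$$

Its regret is its cumulative risk minus that of the best fixed function.

Shan et al. [1] take $L$ to be the truncated ε-insensitive pinball loss (TIPL) and apply online gradient descent, obtaining the algorithm TIPOSVR. Their Theorem 1 asserts regret $O(\sqrt T)$, provided that certain quantities computed from the iterates avoid two intervals next to the truncation points. This leaves two questions: what can be guaranteed without that hypothesis, and when can the rate be improved?

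We answer both by using the fact that the regularizer in (1) is charged in every round. The main contributions are as follows:

(1) For every bounded kernel and Lipschitz loss, there exists a randomized learner whose regret is controlled by the Frobenius norms of the observed Gram matrices (Theorem 1). It needs neither these norms nor the horizon in advance. The bound ranges from $O(\log T)$ to $O(\sqrt T)$, whatever the labels.

(2) For TIPL, an explicit algorithm based on Gaussian label perturbations has expected regret $O(\sqrt T)$ on every stream (Theorem 2). It solves a non-convex problem globally in each round.

(3) For TIPL and the linear kernel on $\ell_2$, Theorem 1 is optimal on a family of stream classes covering all rates from $\log T$ to $\sqrt T$. Deterministic learners can be forced to have linear regret (Theorem 3). TIPOSVR can have linear regret even under the hypothesis of [1] (Proposition 1), so a change of algorithm is necessary.

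Section 2 reviews the literature and Section 3 fixes the setting. Section 4 proves the upper bounds. Section 5 contains lower bounds and examples, and Section 6 discusses limitations.

## 2. Literature Review

### 2.1. Regret for Non-Convex Losses

Online minimization of (1) goes back to Kivinen et al. [2]. For convex Lipschitz losses, strong convexity gives logarithmic regret [3]. The analysis in [1] follows that of Liang et al. [4] for the Canal loss.

For non-convex Lipschitz losses in $\mathbf R^d$, perturbed-leader methods attain regret $O(\mathrm{poly}(d)\sqrt T)$ with an optimization oracle [5,6]. A version with Gaussian perturbations appears in [7]. Charikar et al. [8] obtain rates between $\log T$ and $\sqrt T$ according to the strong convexity of the cumulative loss. A concave kink in the domain destroys that property, and their non-convex bound depends on $d$.

Dimension-free bounds follow non-constructively from sequential complexities. On a Hilbert ball of radius $r$, the contraction inequality of Rakhlin et al. [9] gives $O(r\sqrt T\log^{3/2}T)$. The fat-shattering integral of Block et al. [10] gives $O(r\sqrt T\log T)$, the best unconditional bound for (1) that we know from the literature. Theorem 1 removes the logarithm in the worst case. It can also be polynomially smaller than $r\sqrt T$, even when $r$ is the exact norm of the best function (Section 5.3).

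### 2.2. Sources of the Techniques

The minimax reduction and symmetrization come from [9], and their use for data-dependent bounds from [11]. Keeping a negative term inside the supremum is the offset idea of [12]. Describing a comparator by corrections to an online predictor goes back to [13]. Counting updates by a determinant is familiar from [14], and chaining with a learning rate at each scale from [15]. Theorem 2 uses the monotonicity argument of [5,6]. Our logarithmic lower bound adapts the drifting construction of [16].

The steps specific to this paper are a localization inequality for the regularized risk (Lemma 1) and a sequential code that pays nothing for small eigenvalues (Lemma 2). Together they make the cost of chaining summable over all scales.

## 3. Related Work

### 3.1. Truncated ε-Insensitive Pinball Loss

For $\tau>0$ and $0\le\varepsilon<\delta$, the loss introduced in [1] is

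$$L_{TIP}(u)=\min\{\delta-\varepsilon,\ \max\{-\tau u-\varepsilon,\ u-\varepsilon,\ 0\}\}.\tag{2}$$

It is $b$-Lipschitz with $b=\max\{1,\tau\}$.

### 3.2. Online SVR

Throughout, $L$ is $b$-Lipschitz, the kernel satisfies $k(\mathbf X,\mathbf X)\le X^2$, and $G=CbX$. We write $K_t=(k(\mathbf X_i,\mathbf X_j))_{i,j\le t}$.

**Definition 1.** *A learner maps the first $t-1$ samples to a probability distribution $q_t$ on $\mathcal H$. Its regret on a stream is*

$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E_{f\sim q_t}R_{inst}[f,\mathbf X_t,y_t]-\min_{f\in\mathcal H}\sum_{t=1}^TR_{inst}[f,\mathbf X_t,y_t].$$

To normalize the problem, put $f=Gg$, $x_t=k(\mathbf X_t,\cdot)/X$ and

$$\phi_t(u)=\frac{L(CbX^2u-y_t)-L(-y_t)}{Cb^2X^2}.$$

Up to a term independent of $g$, the risk (1) equals $G^2\ell_t(g)$, where

$$\ell_t(g)=\tfrac12\|g\|^2+\phi_t(\langle g,x_t\rangle).$$

An *example* is a pair $z=(x,\phi)$ with $\|x\|\le1$, $\phi$ 1-Lipschitz and $\phi(0)=0$. Its loss is denoted by $\ell_z$, and $(0,0)$ is the *null example*. The operator $A_t=\sum_{s\le t}x_sx_s^\top$ satisfies $\|A_t\|_F=\|K_t\|_F/X^2$.

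We write $\|v\|_M^2=\langle v,Mv\rangle$. The symbol $\lesssim$ hides only absolute constants.

**Property 1.** *Let $F$ be $m$-Lipschitz and depend only on the inner products with finitely many vectors. For $r>0$, the function $\frac r2\|g\|^2+F(g)$ attains its minimum. Every minimizer lies in the span of those vectors and has norm at most $m/r$.*

**Proof.** Projection onto the span preserves $F$ and shortens any vector outside the span. On the span, the function is continuous and coercive. Comparing a minimizer $g$ with $(1-\theta)g$ as $\theta\downarrow0$ gives $r\|g\|^2\le m\|g\|$. □

## 4. Online SVR without Assumptions on the Iterates

The proof of Theorem 1 divides time into dyadic blocks. The expected excess risk of one block pays for the fluctuations of the next. Sections 4.1–4.3 analyze one such pair of blocks in $\mathbf R^d$, with constants independent of $d$.

### 4.1. Localization by the Regularizer

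Fix an integer $n\ge1$, a matrix $M\succeq0$ with $\operatorname{tr}M\le n$, and a function $B$ such that, for all $g,v$,

$$B(g)=\tfrac n2\|g\|^2+F(g)\ge0,\qquad |F(g)-F(g-v)|\le\sqrt n\,\|v\|_M.\tag{3}$$

For $\mu>0$, put $\Pi_\mu=\mu(\mu I+M)^{-1}$.

**Lemma 1.** *For all $g$ and $\mu>0$, we have $n\|g\|_{\Pi_\mu}^2\le4(B(g)+\mu)$.*

**Proof.** Put $v=\Pi_\mu g$ and $a=n\langle g,v\rangle$. Since $\Pi_\mu^2\preceq\Pi_\mu$ and $\Pi_\mu M\Pi_\mu\preceq\mu\Pi_\mu$,

$$0\le B(g-v)\le B(g)-a+\tfrac n2\|v\|^2+\sqrt n\|v\|_M\le B(g)-\tfrac a2+\sqrt{\mu a}.$$

Now use $\sqrt{\mu a}\le a/4+\mu$. □

### 4.2. A Sequential Code for the Comparator

Give each finite integer string $a=(a_1,\dots,a_D)$, $D\ge0$, the weight

$$\pi(a)=2^{-D-1}\prod_{i=1}^D\frac{2^{-|a_i|}}3.$$

These weights sum to one.

**Lemma 2.** *Fix $Q\succ0$ and $\beta>0$. There is a rule that maps a string $a$ and matrices $\Delta_1,\dots,\Delta_s$, with $0\preceq\Delta_i\preceq2I$, to a vector $g_s(a)$ and has the following property.*

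*Given $\Delta_1,\dots,\Delta_m$ with sum $N$, let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $Q^{-1/2}NQ^{-1/2}$, padded with zeros. There is an integer*

$$0\le D\le\sum_i\log_2^+(3\alpha_i)\tag{4}$$

*such that every $g$ has a string $a$ satisfying*

$$\sum_{s=1}^m\|g-g_s(a)\|_{\Delta_s}^2\le2\mathcal E,\qquad \ln\frac1{\pi(a)}\le1+\frac{5\mathcal E}{\beta^2},\tag{5}$$

*where $\mathcal E=\|g\|_Q^2+D\beta^2$. If $D=0$, all the vectors $g_s(a)$ are zero.*

**Proof.** *The rule.* Choose an integer $J\ge1$ with $2I/J\preceq Q$. Maintain a vector $v$ and matrices $S,Z$, initially $v=0$, $S=Q$ and $Z=0$. Round $s$ consists of $J$ substeps. In each substep, record $v$ and add $\Delta_s/J$ to $Z$. Then, as long as there are $u$ and $\gamma>1$ with $Zu=\gamma Su$ and $\|u\|_S=1$, put $w=Su$ and perform the update

$$v\leftarrow v+\beta a_iu,\qquad Z\leftarrow Z-\gamma ww^\top,\qquad S\leftarrow S+3ww^\top.$$

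Here $u$ is selected by a fixed rule depending on $(S,Z)$, and $a_i$ is the next unread entry of $a$, or zero if none remains. Let $g_s(a)$ be the average of the $J$ vectors recorded in round $s$.

An update replaces one generalized eigenvalue of $(Z,S)$ by zero and preserves the others. Hence each substep ends with $0\preceq Z\preceq S$. Since $\Delta_s/J\preceq Q\preceq S$, every update has $\gamma\le2$. The evolution of $(S,Z)$ does not depend on $a$. Let $D$ be the total number of updates.

*The count.* Each update multiplies $\det S$ by $4$. The sum of the matrices $ww^\top$ has rank at most $D$ and is dominated by $N$. Therefore

$$4^D\le\prod_{i\le D}(1+3\alpha_i)\le2^D\prod_i\max\{1,3\alpha_i\},$$

which proves (4).

*The string.* Write $e=g-v$. Just before update $i$, put $d_i=\langle e,w\rangle$, and let $a_i$ be an integer nearest to $d_i/\beta$. The update changes $\|e\|_S^2$ by

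$$-d_i^2+4(d_i-\beta a_i)^2\le-d_i^2+\beta^2.$$

Thus $\sum_id_i^2+\|e\|_S^2\le\mathcal E$ at the end.

The updated $Z$ annihilates $u$, so update $i$ decreases $\|e\|_Z^2$ by exactly $\gamma d_i^2\le2d_i^2$. Adding $\Delta_s/J$ to $Z$ increases $\|e\|_Z^2$ by $\|e\|_{\Delta_s}^2/J$. As $Z\preceq S$ at the end, these increases total at most $2\mathcal E$. Convexity gives the first inequality in (5).

If $a_i\ne0$, then $|d_i|\ge\beta/2$ and $|a_i|\le2|d_i|/\beta\le4d_i^2/\beta^2$. Hence $\sum_i|a_i|\le4\mathcal E/\beta^2$. Also $D\le\mathcal E/\beta^2$. The second inequality follows from

$$\ln(1/\pi(a))=\ln2+D\ln6+\ln 2\sum_i|a_i|.\qquad\square$$

### 4.3. Fluctuations over One Block

For $\sigma\ge1$ and $l=0,1,\dots$, define

$$\mu_l=4^l,\qquad Q_l=\mu_l\Pi_{\mu_l}^2,\qquad \frac1{\eta_l}=\frac{\sigma^{1/2}\mu_l^{5/4}+\mu_l^2/\sigma}{n}.$$

Note that $1\le\eta_l/\eta_{l+1}\le16$. Put $\lambda_*=\min\{4n,3\sigma\sqrt n\}$, and let $l_*$ be the least index with $\mu_{l_*}\ge5\lambda_*$.

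**Lemma 3.** *Suppose that $\|M\|_F\le\sigma\sqrt n$, $\|N\|_F\le3\sigma\sqrt n$ and $\operatorname{tr}N\le4n$. Let $D_l$ be the integer given by Lemma 2 for $Q=Q_l$. Then $D_{l_*}=0$, and*

$$\sum_{l\le l_*}\frac{1+D_l}{\eta_l}\lesssim\sigma,\qquad \sum_{l\le l_*}\eta_l\|g\|_{Q_l}^2\lesssim\sigma^{-1/2}B(g)+\sigma.\tag{6}$$

**Proof.** Let $\lambda_i$ be the larger of the $i$th eigenvalues of $M$ and $N$, both in decreasing order. Then

$$\lambda_i\le\lambda_*,\qquad\sum_i\lambda_i\le5n,\qquad\sum_i\lambda_i^2\le10\sigma^2n.$$

Hölder's inequality gives $\sum_i\lambda_i^{5/4}\le(5n)^{3/4}(10\sigma^2n)^{1/4}\lesssim n\sigma^{1/2}$.

We have $Q_l^{-1/2}=\mu_l^{-1/2}(I+M/\mu_l)$. Singular values satisfy $s_{i+j-1}(UV)\le s_i(U)s_j(V)$ [17, Theorem 3.3.16]. Applying this twice gives $\alpha_{3i-2}\le r(1+r)^2$ with $r=\lambda_i/\mu_l$. The function $\log_2^+(3r(1+r)^2)$ vanishes for $r\le1/5$ and is $\lesssim r$ otherwise. By (4),

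$$D_l\lesssim\sum_{i:\,5\lambda_i>\mu_l}\lambda_i/\mu_l.$$

In particular, $D_{l_*}=0$. Summing geometric series gives $\sum_l\mu_l^qD_l\lesssim\sum_i\lambda_i^q$ for $q\in\{5/4,2\}$, and so $\sum_lD_l/\eta_l\lesssim\sigma$. Moreover, $\lambda_*^{5/4}\le(4n)^{3/4}(3\sigma\sqrt n)^{1/2}$ and $\lambda_*^2\le9\sigma^2n$. Since $\mu_{l_*}\le20\lambda_*$, we also get $\sum_{l\le l_*}1/\eta_l\lesssim\sigma$.

For the second sum in (6), Lemma 1 gives

$$\eta_l\|g\|_{Q_l}^2\le4\sigma^{-1/2}\mu_l^{-1/4}(B(g)+\mu_l).$$

The levels with $\mu_l\le\sigma^2$ therefore contribute $\lesssim\sigma^{-1/2}B(g)+\sigma$. For every $m\ge0$, splitting the sum at $\mu_l=m$ shows that $\sum_{\mu_l>\sigma^2}\mu_l/(\mu_l+m)^2\le6/(\sigma^2+m)$. Hence

$$\sum_{\mu_l>\sigma^2}\eta_lQ_l\preceq n\sigma\sum_{\mu_l>\sigma^2}\mu_l(\mu_lI+M)^{-2}\preceq\frac{6n}{\sigma}\Pi_{\sigma^2}.$$

By Lemma 1, these levels contribute at most $24(B(g)/\sigma+\sigma)$. □

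Now let $(z_s,z_s')$, $s=1,\dots,2n$, be an adapted sequence of pairs of examples on a finite probability space. Assume that, conditionally on the past, the law of each pair is invariant under swapping its entries. Put

$$\psi_s(g)=\phi_s'(\langle g,x_s'\rangle)-\phi_s(\langle g,x_s\rangle),\qquad\Delta_s=x_sx_s^\top+x_s'x_s'^\top,\qquad N=\sum_s\Delta_s.$$

Primes refer to the second example of a pair. We have $\psi_s(0)=0$, $\operatorname{tr}N\le4n$ and

$$|\psi_s(g)-\psi_s(v)|^2\le2\|g-v\|_{\Delta_s}^2.\tag{7}$$

The function $B$ and the matrix $M$ remain deterministic.

**Lemma 4.** *There is an absolute constant $c_1\ge1$ with the following property. If $\sigma\ge1$, $\|M\|_F\le\sigma\sqrt n$, and $\|N\|_F\le3\sigma\sqrt n$ almost surely, then*

$$\mathbb E\sup_g\Big[\sum_s\psi_s(g)-c_1\sigma^{-1/2}B(g)\Big]\le c_1\sigma.$$

**Proof.** Let $g_{l,s}(a)$ be the rule of Lemma 2 with $Q=Q_l$ and $\beta=1/\eta_l$. For $l<l_*$ and fixed strings $a,a'$, put

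$$d_s=\psi_s(g_{l,s}(a))-\psi_s(g_{l+1,s}(a')).$$

Swapping $z_s$ and $z_s'$ preserves $\Delta_s$, and hence both decoded vectors, while it changes the sign of $\psi_s$. Thus $d_s$ is conditionally symmetric. Since $\cosh u\le e^{u^2/2}$, the variable

$$W_l=\sum_{a,a'}\pi(a)\pi(a')\exp\Big(\eta_{l+1}\sum_sd_s-\frac{\eta_{l+1}^2}2\sum_sd_s^2\Big)$$

has expectation at most one. Using $\ln W_l\le W_l$, we obtain, simultaneously for all $a,a'$,

$$\sum_sd_s\le\frac{\eta_{l+1}}2\sum_sd_s^2+\frac{W_l-\ln\pi(a)-\ln\pi(a')}{\eta_{l+1}}.\tag{8}$$

Fix an outcome and a vector $g$. Choose a string $a^l$ at each level by Lemma 2, and put $\Lambda_l=\eta_l\|g\|_{Q_l}^2+D_l/\eta_l$. Then (5) reads

$$\eta_l\sum_s\|g-g_{l,s}(a^l)\|_{\Delta_s}^2\le2\Lambda_l,\qquad-\ln\pi(a^l)\le1+5\eta_l\Lambda_l.$$

By (7), the right side of (8) for $(a^l,a^{l+1})$ is

$$\lesssim\Lambda_l+\Lambda_{l+1}+(1+W_l)/\eta_{l+1}.$$

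At level $l_*$ the decoded vectors vanish. At level zero, (7) and the inequality $|u|\le1/(2\eta_0)+\eta_0u^2/2$ give

$$\sum_s|\psi_s(g)-\psi_s(g_{0,s}(a^0))|\le n/\eta_0+2\Lambda_0\le2\sigma+2\Lambda_0.$$

Telescoping over the levels and applying Lemma 3 yields

$$\sum_s\psi_s(g)\lesssim\sigma^{-1/2}B(g)+\sigma+\sum_{l<l_*}W_l/\eta_{l+1}.$$

The last sum does not depend on $g$, and its expectation is $\lesssim\sigma$ by (6). □

**Lemma 5.** *Without any prescribed bound on the Frobenius norms,*

$$\mathbb E\sup_g\Big[\sum_s\psi_s(g)-B(g)\Big]\lesssim1+\frac{\|M\|_F+\mathbb E\|N\|_F}{\sqrt n}.$$

**Proof.** Put $\sigma_p=2^p\max\{16c_1^2,\|M\|_F/\sqrt n\}$ for $p\ge0$. Then $\sum_pc_1\sigma_p^{-1/2}\le1$. Assign round $s$ to the least phase $p$ for which $\|\sum_{i<s}\Delta_i\|_F\le\sigma_p\sqrt n$.

This assignment is predictable. It is also nondecreasing, because the Frobenius norm is monotone on positive semidefinite matrices. The sum of the $\Delta_s$ in phase $p$ has Frobenius norm at most $\sigma_p\sqrt n+2\le3\sigma_p\sqrt n$.

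Since $B\ge0$, the supremum in the lemma is at most the sum, over the nonempty phases, of

$$\sup_g\Big[\sum_{s\text{ in phase }p}\psi_s(g)-c_1\sigma_p^{-1/2}B(g)\Big].$$

Condition on the history preceding the first round of phase $p$, and replace the pairs outside that phase by null pairs. Predictability preserves the symmetry assumption, so Lemma 4 bounds the conditional expectation by $c_1\sigma_p$.

If phase $p\ge1$ is nonempty, then $\sigma_{p-1}\sqrt n<\|N\|_F$. The sum of $\sigma_p$ over the nonempty phases is therefore at most $\sigma_0+4\|N\|_F/\sqrt n$. □

### 4.4. Convergence in Terms of the Gram Matrix

Define $\Gamma_0=0$ and

$$\Gamma_T=\sum_{j=0}^{\lfloor\log_2T\rfloor}\left(1+\frac{\|K_{\min\{T,2^{j+1}\}}\|_F}{2^{j/2}X^2}\right).$$

**Theorem 1.** *There is an absolute constant $c$ such that, for every $C>0$, every $b$-Lipschitz loss and every kernel with $k(\mathbf X,\mathbf X)\le X^2$, some randomized learner satisfies*

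$$\mathrm{Reg}_T\le c\,G^2\,\Gamma_T\tag{9}$$

*for all streams and all $T\ge1$. In particular, $\mathrm{Reg}_T\lesssim G^2\sqrt T$ on every stream. If, for some $\rho\in[0,1]$,*

$$\|K_t\|_F\le X^2(\sqrt t+\rho t)\quad\text{for all }t\le T,\tag{10}$$

*then $\mathrm{Reg}_T\lesssim G^2(\ln(2T)+\rho\sqrt T)$.*

**Proof.** The last two assertions follow from (9) by summing geometric series, since $\|K_t\|_F\le X^2t$ always holds. We prove (9) in normalized units for arbitrary sequences of examples.

*Step 1: reduction to random streams.* Let $\mathcal Q$ be the compact convex set of Radon probability measures on the weakly compact unit ball of $\mathcal H$. Each $\ell_z$ is bounded and weakly lower semicontinuous on this ball. Hence $\ell_z(q)=\int\ell_z\,dq$ is affine and lower semicontinuous on $\mathcal Q$.

We use the following minimax theorem [18]. If a real function on the product of a compact convex set and a convex set is affine in each variable and lower semicontinuous in the first, then the minimum over the first variable commutes with the supremum over the second.

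Fix $T$ and put $\Psi(z_{1:t})=-\min_g\sum_{s\le t}\ell_s(g)-c\Gamma_t$. Define $V=\Psi$ on histories of length $T$, and on shorter histories define

$$V(z_{1:t})=\max\Big\{\Psi(z_{1:t}),\ \min_{q\in\mathcal Q}\sup_z\,[\ell_z(q)+V(z_{1:t},z)]\Big\}.$$

These functions are bounded. Playing a minimizing $q$ makes $\sum_{s\le t}\ell_s(q_s)+V(z_{1:t})$ nonincreasing. Thus $V(\emptyset)\le0$ implies (9) at all horizons up to $T$.

By the minimax theorem and Property 1, the second entry of the maximum equals

$$\sup_p\Big[\min_{g\in\mathcal H}\mathbb E_{z\sim p}\ell_z(g)+\mathbb E_{z\sim p}V(z_{1:t},z)\Big],$$

where $p$ ranges over finitely supported distributions. Choose a nearly optimal $p$ at each history, and stop when the first entry attains the maximum. It then suffices to prove

$$\mathbb E\Big[\sum_{t\le\nu}\min_g\mathbb E_{t-1}\ell_t(g)-\min_g\sum_{t\le\nu}\ell_t(g)\Big]\le c\,\mathbb E\Gamma_\nu\tag{11}$$

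for every finitely supported process and every stopping time $\nu\le T$. Here $\mathbb E_{t-1}$ denotes conditioning on the first $t-1$ examples. Continue the process by null examples after $\nu$. All possible inputs span a finite-dimensional space, to which we restrict by Property 1.

*Step 2: dyadic blocks.* Put

$$m_t(g)=\mathbb E_{t-1}\ell_t(g)-\min_v\mathbb E_{t-1}\ell_t(v)\ge0,\qquad\chi_t(g)=\mathbb E_{t-1}\ell_t(g)-\ell_t(g).$$

The bracket in (11) equals $\sum_{t\le\nu}(\chi_t-m_t)(\hat g)$, where $\hat g$ minimizes the realized cumulative loss and $\|\hat g\|\le1$. Let $I_j=\{2^j,\dots,2^{j+1}-1\}$. Since $\chi_1(\hat g)\le2$ and $\chi_t=0$ for $t>\nu$, the bracket is at most

$$2\cdot\mathbf 1_{\nu\ge1}+\sum_{j\ge1}\mathbf 1_{\nu\ge2^j}Y_j,\qquad Y_j=\sup_g\Big[\sum_{t\in I_j}\chi_t(g)-\sum_{t\in I_{j-1}}m_t(g)\Big].$$

Fix $j\ge1$, put $n=2^{j-1}$, and condition on the examples preceding $I_j$. This determines the event $\{\nu\ge2^j\}$, as well as

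$$B=\sum_{t\in I_{j-1}}m_t,\qquad M=\sum_{t\in I_{j-1}}\mathbb E_{t-1}x_tx_t^\top.$$

We have $\operatorname{tr}M\le n$, and the Cauchy–Schwarz inequality gives (3).

Given the whole stream, draw examples $z_t'$ independently, each from the conditional law of $z_t$ given $z_{1:t-1}$. In the joint filtration, $z_t$ and $z_t'$ are conditionally independent with the same law. Also, $\chi_t(g)$ is the conditional expectation of $\psi_t(g)$ given the original stream. Jensen's inequality and Lemma 5 yield

$$\mathbb E[\mathbf 1_{\nu\ge2^j}Y_j]\lesssim\mathbb E\Big[\mathbf 1_{\nu\ge2^j}\Big(1+\frac{\|M\|_F+\|N\|_F}{\sqrt n}\Big)\Big],\tag{12}$$

where $N=\sum_{t\in I_j}\Delta_t$.

Write $A(I)=\sum_{t\in I}x_tx_t^\top$. Both $M-A(I_{j-1})$ and $N-2A(I_j)$ are sums of at most $2n$ martingale differences of Frobenius norm at most $2$. Both vanish unless $\nu\ge2^{j-1}$, an event determined before $I_{j-1}$. By orthogonality of martingale differences, their expected Frobenius norms are $\lesssim\sqrt n\,\mathbb P(\nu\ge2^{j-1})$. Furthermore, $A(I_{j-1})$ and $A(I_j)$ are dominated by $A_{\min\{\nu,2^{j+1}\}}$. The right side of (12) is therefore

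$$\lesssim\mathbb P(\nu\ge2^{j-1})+2^{-j/2}\,\mathbb E\big[\mathbf 1_{\nu\ge2^j}\|A_{\min\{\nu,2^{j+1}\}}\|_F\big].$$

Summing over $j$ proves (11) with an absolute constant.

*Step 3: all horizons.* The strategies form a compact product of copies of $\mathcal Q$, indexed by the histories. Those satisfying (9) up to horizon $T$ form a nonempty closed set, by Steps 1 and 2 and lower semicontinuity. These sets decrease with $T$, so their intersection is nonempty. □

### 4.5. An Explicit Algorithm

The worst-case rate in Theorem 1 can be attained by solving the batch problem with slightly perturbed labels.

**Algorithm 1: Online SVR with perturbed labels.** In each round $t$:

1. Draw independently $U\sim\mathrm{Unif}[0,1]$ and $\zeta\sim N(0,K_{t-1})$.
2. Set $\tilde y_i=y_i-G\zeta_i/\sqrt t$ for $i<t$.
3. Play a global minimizer over $f\in\mathcal H$ of
$$\frac{t+U\sqrt t}{2}\|f\|_{\mathcal H}^2+C\sum_{i<t}L_{TIP}(f(\mathbf X_i)-\tilde y_i).$$

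By (2), Step 3 reduces to $2^{t-1}$ strongly convex problems, one for each set of truncated samples. Breaking ties between these sets in a fixed order makes the choice measurable.

**Theorem 2.** *For TIPL and any kernel with $k(\mathbf X,\mathbf X)\le X^2$, Algorithm 1 satisfies $\mathrm{Reg}_T\le30\,G^2\sqrt T$ for all streams and all $T\ge1$.*

**Proof.** Fix the stream, and let $\xi$ be a standard Gaussian vector in the span of $x_1,\dots,x_T$. Regret depends only on the marginal laws of the plays, so we may use the same independent pair $(U,\xi)$ in all rounds. Put $r_t=t+U\sqrt t$, $w_t=\xi/\sqrt t$ and

$$F_t(g)=\sum_{i\le t}\phi_i(\langle g,x_i\rangle),\qquad P(r,F,w)=\min_h\Big[\frac r2\|h\|^2+F(h+w)\Big].$$

Write $P_t=P(r_t,F_{t-1},w_t)$.

Fix $t$, and let $h(r,w)$ be the selected minimizer for $F_{t-1}$. It has norm at most one whenever $r\ge t$. The normalized play is $h(r_t,w_t)$. We now omit the index $t$ from $r,w,x,\phi$.

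Since $r_{t+1}\ge r+1$ and $t(t^{-1/2}-(t+1)^{-1/2})\le1/(2\sqrt t)$, the Lipschitz property gives

$$\mathbb EP_{t+1}\ge\mathbb EP(r+1,F_t,w)-\frac1{2\sqrt t}.\tag{13}$$

Let $\tilde F=F_{t-1}+2\phi(\langle\cdot,x\rangle)$. Let $\tilde h$ attain $P(r,\tilde F,w)$, and put $\tilde u=\langle\tilde h+w,x\rangle$. The minimum of an average is at least the average of the minima, so

$$\begin{aligned}P(r+1,F_t,w)&\ge\tfrac12P(r+2,F_{t-1},w)+\tfrac12P(r,\tilde F,w)\\&\ge P_t+\tfrac12\|h(r+2,w)\|^2+\phi(\tilde u).\end{aligned}\tag{14}$$

The laws of $r$ and $r+2$ are within $2/\sqrt t$ in total variation. Replacing $h(r+2,w)$ by $h(r,w)$ in (14) therefore costs at most $1/\sqrt t$ in expectation.

Next, put $\Phi(g)=\frac r2\|g-w\|^2+F_{t-1}(g)$. The vector

$$g_\theta=h(r,w+\theta x/r)+w+\theta x/r$$

minimizes $\Phi(g)-\theta\langle g,x\rangle$, while $\tilde h+w$ minimizes $\Phi(g)+2\phi(\langle g,x\rangle)$. With $u_\theta=\langle g_\theta,x\rangle$, adding the two optimality inequalities gives

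$$\theta(\tilde u-u_\theta)\le2|\tilde u-u_\theta|.$$

Hence $u_{-3}\le\tilde u\le u_3$. The same argument with $\phi=0$ gives $u_{-3}\le u_0\le u_3$. Consequently,

$$\phi(\tilde u)\ge\phi(\langle h(r,w),x\rangle)-|\langle w,x\rangle|-(u_3-u_{-3}).$$

Given $r$, the Gaussian laws of $w\pm3x/r$ are within $6/\sqrt{2\pi t}$ in total variation. As $|\langle h,x\rangle|\le1$, we get $\mathbb E(u_3-u_{-3})\le6/t+5/\sqrt t$. Also $\mathbb E|\langle w,x\rangle|\le1/\sqrt t$. Combining these estimates with (13) and (14),

$$\mathbb E\,\ell_t(h(r_t,w_t))\le\mathbb E(P_{t+1}-P_t)+13.5/\sqrt t.$$

The error terms sum to at most $27\sqrt T$, and $P_1=0$. Finally, evaluate the objective of $P_{T+1}$ at the best comparator $\hat g$, which has norm at most one:

$$\mathbb EP_{T+1}\le\sum_{t\le T}\ell_t(\hat g)+\frac{1+\sqrt{T+1}}2+\sqrt T\le\sum_{t\le T}\ell_t(\hat g)+3\sqrt T.\qquad\square$$

## 5. Lower Bounds and Examples

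### 5.1. Optimality of the Rate

**Theorem 3.** *Consider TIPL and the linear kernel on the ball of radius $X$ in $\ell_2$. Put $G_0^2=\min\{G^2,C(\delta-\varepsilon)/2\}$, and let $T\ge4$ and $\rho\in[0,1]$. For every learner, some stream satisfying (10) has*

$$\mathrm{Reg}_T\gtrsim G_0^2\,(\ln T+\rho\sqrt T).$$

*For every deterministic learner, some stream satisfying (10) has $\mathrm{Reg}_T\ge G_0^2\rho T/8$.*

**Proof.** Decreasing $X$ only strengthens (10), so we may assume $G=G_0$. In normalized units, the steeper linear piece of TIPL has slope of magnitude one and length $C(\delta-\varepsilon)/G^2\ge2$.

By choosing the label and the sign of the input, we can therefore make the data term equal to either $\min\{\langle g,x\rangle,0\}$ or $-\langle g,x\rangle$ on the unit ball. In the first case, it vanishes for every $g\in\mathcal H$ with $\langle g,x\rangle\ge0$. Changes of sign do not affect $\|K_t\|_F$. By Property 1, conditional mean losses are minimized in the unit ball.

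Let $e_1,e_2,\dots$ be orthonormal, and let $\omega_1,\omega_2,\dots$ be independent uniform signs.

*The term $\rho\sqrt T$.* Use the first data term with $x_t=\omega_t\sqrt\rho\,e_1$, so that $\|A_t\|_F=\rho t$. The conditional mean loss is

$$\tfrac12\|g\|^2-\tfrac12\sqrt\rho\,|\langle g,e_1\rangle|\ge-\rho/8.$$

The better of the comparators $\pm\sqrt\rho\,e_1/2$ has cumulative loss $-\rho T/8-\rho|\sum_t\omega_t|/4$. By Khintchine's inequality, the expected regret is $\gtrsim\rho\sqrt T$.

Against a deterministic learner with plays $g_t$, choose the signs so that $\langle g_t,x_t\rangle\ge0$. Its losses are then nonnegative, and its regret is at least $\rho T/8$.

*The term $\ln T$.* Use the second data term. Put $n=\lceil\sqrt T\rceil$ and $\bar x_t=t^{-1}\sum_{s\le t}x_s$, with $\bar x_0=0$. Set $x_t=0$ for $t\le n$, and $x_t=\bar x_{t-1}+\omega_te_t/2$ afterwards. Then

$$\bar x_t=\sum_{n<s\le t}\frac{\omega_se_s}{2s},\qquad\|\bar x_t\|^2\le\frac1{4n}.$$

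It follows that $\|x_t\|^2\le1/2$ and $|\langle x_s,x_t\rangle|\le1/(2n)$ for $s\ne t$. Hence $\|A_t\|_F^2\le t/4+t^2/(4n^2)\le t$, so (10) holds.

The conditional mean loss in round $t$ is at least $-\|\bar x_{t-1}\|^2/2$. The comparator $\bar x_T$ has cumulative loss $-T\|\bar x_T\|^2/2$. The expected regret is thus at least

$$\frac12\sum_{t\le T}\big(\|\bar x_T\|^2-\|\bar x_{t-1}\|^2\big)=\frac18\sum_{n<s\le T}\frac1s\gtrsim\ln T.$$

Taking the better of the two constructions completes the proof. □

For this kernel and fixed $C,X,\tau,\delta,\varepsilon$, the minimax regret under (10) is therefore $\Theta(\ln T+\rho\sqrt T)$, uniformly in $\rho$. When $2Cb^2X^2\le\delta-\varepsilon$, the two bounds match up to an absolute constant.

### 5.2. The Bound Stated for TIPOSVR

Theorem 1 of [1] uses steps $\eta_t=\eta/\sqrt t$ with $0<\eta<C$. For the comparator $g$, put $u^t=(f^t-g)/\|f^t-g\|$. Its hypothesis is that neither the residual $f^t(\mathbf X_t)-y_t$ nor $t_0=y_t-g(\mathbf X_t)+u^t(\mathbf X_t)\langle u^t,g\rangle$ lies in

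$$\Omega_0=[-\delta/\tau-u^t(\mathbf X_t)^2,\,-\delta/\tau]\cup[\delta,\,\delta+u^t(\mathbf X_t)^2].$$

**Proposition 1.** *There are parameters and a stream satisfying this hypothesis for which TIPOSVR has regret at least $T/16-O(\sqrt T)$ at even horizons $T$.*

**Proof.** Take the linear kernel on $\mathbf R$, with $\mathbf X_t=1$, $C=\tau=\varepsilon=1$, $\delta=10$, $\eta=1/16$ and $f^0=0$. Let $y_t=-79/8$ for odd $t$ and $y_t=5$ for even $t$. On $[-1,1]$, after subtracting constants, the two risks are

$$f^2/2+\min\{f,1/8\}\qquad\text{and}\qquad f^2/2-f.$$

Their average is minimized at $g=1/2$, with value $-1/16$.

We claim that all iterates lie in $[-1,\eta]$. If $t$ is odd and $f^{t-1}$ lies in this interval, then

$$f^t=(1-\eta_t)f^{t-1}-\eta_t,\qquad f^{t+1}=(1-\eta_{t+1})f^t+\eta_{t+1}.$$

Both are at least $-1$, and $f^t\le\eta$. Since $\eta_{t+1}\le\eta_t\le\eta$, also $f^{t+1}\le(1-\eta_t)\eta+\eta_t\eta_{t+1}\le\eta$. This proves the claim.

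All residuals therefore lie in $(-10,10)$, as does $t_0=y_t$, so the hypothesis holds. As $|f^t-f^{t-1}|\le2\eta_t$, each pair of rounds $t,t+1$ with $t$ odd costs the algorithm at least $-2\eta_t$. This is true whether the risk is evaluated before or after the update. Its total is at least $-O(\sqrt T)$, while that of the comparator is $-T/16$. □

### 5.3. Examples

*Equicorrelated inputs.* Suppose that $X=1$, $k(\mathbf X_t,\mathbf X_t)=1$, and $k(\mathbf X_s,\mathbf X_t)=\rho$ for $s\ne t$. Then (10) holds. If the data terms are $-\langle g,x_t\rangle$ on the unit ball, the best comparator is $\hat g=\bar x_T$, and $\|\hat g\|^2\ge\rho$. A bound of order $\|\hat g\|\sqrt T$ is then at least of order $\sqrt{\rho T}$. For $\rho=T^{-1/2}$ this is $T^{1/4}$, whereas Theorem 1 gives $O(\log T)$ for all labels.

*Gaussian kernel.* For independent, identically distributed inputs, Jensen's inequality gives

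$$\mathbb E\|K_t\|_F\le X^2\sqrt t+t\sqrt{\mathbb E\,k(\mathbf X_1,\mathbf X_2)^2}.$$

For the kernel $\exp(-\kappa\|x-x'\|^2)$ used in [1] and standard normal inputs in $\mathbf R^m$, the last expectation equals $(1+8\kappa)^{-m/2}$. Hence

$$\mathbb E\,\Gamma_T\lesssim\ln(2T)+(1+8\kappa)^{-m/4}\sqrt T.$$

## 6. Conclusions

For bounded kernels and Lipschitz losses, regret for the regularized instantaneous risk can be controlled by the Frobenius norms of the Gram matrices. No convexity is needed, and no condition is imposed on the labels or the iterates. For TIPL and the linear kernel on $\ell_2$, the resulting rates from $\log T$ to $\sqrt T$ are minimax optimal on the classes (10). We do not claim optimality for each individual kernel or stream.

The main limitation is computational. The learner in Theorem 1 is non-constructive. For Algorithm 1 we have proved only the worst-case rate, and the implementation described takes exponential time. Whether an explicit algorithm of the same kind attains (9) remains open.
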